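\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\e}{\varepsilon}
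\newcommand{\ii}{\mathrm i}
\newcommand{\jet}{\mathbf j}
\newcommand{\bfe}{\mathbf e}
\newcommand{\bfv}{\mathbf v}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{\bf A Sharp Bracket Condition for Local Well-posedness of the Equilibrium HJB Equation of Forward-Backward Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equilibrium Hamilton--Jacobi--Bellman equation of a time-inconsistent control problem for a forward-backward stochastic differential equation with degenerate noise. First, let the diffusion be constant, the drift of Kolmogorov chain type, and the data smooth and, up to a linear drift, independent of the state outside a ball. We prove local-in-time well-posedness when the control acts within the span of the noise and of its first brackets with the closed-loop drift. Secondly, suppose that the control acts beyond this span, or that it turns the direction of a one-dimensional noise. If an explicit coupling coefficient is nonzero, then classical solutions cannot depend Lipschitz continuously on the running cost. For $dX=(AX+Bu)ds+\Sigma dW$ with $(A,\Sigma)$ controllable, this gives the criterion $\cR(B)\subset\cR(\Sigma)+\cR(A\Sigma)$ for well-posedness under all such costs whose terminal feedback has a small gradient. It also shows that, in state dimension at least two, the linear equilibrium of almost every constant-coefficient problem of L\"u and Ma with positive weights is unstable. Finally, an arbitrarily small running cost, of any Gevrey order greater than one, can leave the Black--Scholes mean-variance problem with no bounded equilibrium strategy having twelve bounded continuous space derivatives, on any time interval ending at maturity.
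\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. Primary 93E20; Secondary 35K65, 35R25, 49N10.

\bigskip

\noindent{\bf Key Words}. time-inconsistency, forward-backward stochastic differential equation, equilibrium HJB equation, degenerate noise, Kalman condition, mean-variance problem.

\section{Introduction}

Throughout, $W(\cdot)$ is a $d$-dimensional Brownian motion with its augmented natural filtration $\{\mathcal F_t\}$, and $\mE_t=\mE(\cdot\,|\,\mathcal F_t)$. The range of a matrix $M$ is $\cR(M)$. For a function $v$ of $(t,x)$, $\nabla v$ is its gradient or Jacobian in $x$, and $\jet v=(v,\nabla v,\nabla^2v)$. We write $\|\cdot\|$ for the norm of $L^2(\R^n)$ and put $\tn v_s=\sup_t\|v(t)\|_{H^s(\R^n)}$ for integers $s\ge0$. Constants denoted by $\cC$ may change at each occurrence.

Fix $T>0$. For $(t,x)\in[0,T)\times\R^n$, the state is governed by the forward-backward stochastic differential equation (FBSDE)
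\begin{equation}\label{state}
\begin{cases}
dX=b(s,X,u)ds+\sigma(s,X,u)dW(s),& s\in[t,T],\\
dY=-g(s,X,u,Y,Z)ds+ZdW(s),& s\in[t,T],\\
X(t)=x,\qquad Y(T)=h(X(T)),
\end{cases}
\end{equation}
where $X$, $Y$, $Z$ and $u$ take values in $\R^n$, $\R^m$, $\R^{m\times d}$ and $\R^k$. The cost is
\begin{equation}\label{cost}
\cJ(t,x;u)=\mE_t\Big[\int_t^T\big(\ell(s,X,u,Y,Z)+f(s,X)\big)ds+h_0(X(T))\Big]+G(Y(t)).
\end{equation}
The bounded continuous function $f$ is kept apart from $\ell$ because it will serve as a perturbation. The following assumption is always in force.

\begin{assumption}\label{H1}
The functions $b,\sigma,g,h,\ell,h_0,G$ are $C^\infty$. With respect to $(x,u,y,z)$, the first derivatives of $b,\sigma,g,h$ and the second derivatives of $\ell,h_0,G$ are bounded.
\end{assumption}

No coefficient depends on the initial time. The problem is nevertheless time-inconsistent, because of the backward equation \cite{WYZ}. We use the equilibrium notion of L\"u and Ma \cite{LM}, with deterministic $x$ and $v$ and with nonlinear feedbacks allowed.

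\begin{definition}\label{def}
A strategy on $[t_0,T]$ is a continuous map $\Psi:[t_0,T]\times\R^n\to\R^k$ which is Lipschitz in $x$, uniformly in $t$. It is a closed-loop equilibrium strategy if, for all $(t,x,v)\in[t_0,T)\times\R^n\times\R^k$,
\[
\liminf_{\e\downarrow0}\frac{\cJ(t,x;u^\e)-\cJ(t,x;u^0)}{\e}\ge0,\qquad
u^\e(s)=\Psi(s,X^\e(s))+\mathbf 1_{[t,t+\e)}(s)v,
\]
where $X^\e$ is the forward state under $u^\e$.
\end{definition}

Let $\cL^uv=\frac12\tr(\sigma\sigma^\top\nabla^2v)+b\cdot\nabla v$, acting componentwise, and let
\[
\Phi(t,x,u,y,z)=\ell(t,x,u,y,z)+G_y(y)g(t,x,u,y,z)-\tfrac12\tr\big(z^\top G_{yy}(y)z\big).
\]
For $U=(V,\theta)$ with values in $\R\times\R^m$, put
\[
\cH(t,x,u,\jet U)=\cL^uV+\Phi(t,x,u,\theta,\nabla\theta\,\sigma),\qquad
\cG(t,x,u,\jet U)=\cL^u\theta+g(t,x,u,\theta,\nabla\theta\,\sigma),
\]
where $\sigma=\sigma(t,x,u)$. The \emph{equilibrium Hamilton--Jacobi--Bellman (HJB) equation} is
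\begin{equation}\label{HJB}
\begin{cases}
V_t+\cH(t,x,\Psi,\jet U)+f=0,\qquad V(T,\cdot)=h_0+G(h),\\
\theta_t+\cG(t,x,\Psi,\jet U)=0,\qquad \theta(T,\cdot)=h,\\
\Psi(t,x)\ \text{minimizes}\ u\mapsto\cH(t,x,u,\jet U(t,x)).
\end{cases}
\end{equation}
This is the equation of Wang, Yong and Zhou \cite{WYZ} for the cost \eqref{cost}, written for the equilibrium value $V$ and the decoupling field $\theta$. Its relation to Definition \ref{def} is proved in Proposition \ref{ver}. We denote the terminal data by $U_T$.

For linear quadratic data, solutions with $V$ quadratic and $\theta$ linear are given by the equilibrium Riccati equation of \cite{LM}. There a single Brownian motion drives $n$ states, so the noise is degenerate as soon as $n\ge2$. The Riccati equation remains solvable under positivity conditions \cite{LMW1}. This raises two questions. Does the linear equilibrium survive a small non-quadratic change of the cost? How much noise does \eqref{HJB} need in order to be well-posed?

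For the positive answer we make two more assumptions.

\begin{assumption}\label{H2}
The matrix $\sigma$ is constant and has rank $d<n$. For some $A\in\R^{n\times n}$, the functions $b-Ax$, $g$, $h$, $\ell$, $h_0$ do not depend on $x$ outside a ball. For every $(t,x,\jet)$, the function $\cH(t,x,\cdot,\jet)$ has a unique minimizer $\psi(t,x,\jet)$, and $\psi$ is $C^\infty$.
\end{assumption}

The last condition holds, for instance, if $b$ and $g$ are affine in $u$ and $\ell$ is uniformly convex in $u$. The terminal feedback and the terminal closed-loop drift are
\[
u_T(x)=\psi(T,x,\jet U_T(x)),\qquad \beta_T(x)=b(T,x,u_T(x)).
\]

\begin{assumption}\label{H3}
The state splits into blocks $x=(x^0,\dots,x^r)$, with $x^0\in\R^d$ and $\sigma=(I_d,0)^\top$. For $i\ge2$, the block $b^i$ depends only on $(t,x^{i-1},\dots,x^r)$. For some $\delta>0$, the matrices $\bar J_i=\partial\beta_T^i/\partial x^{i-1}$ satisfy $\bar J_i\bar J_i^\top\ge\delta I$ on $\R^n$ for $1\le i\le r$.
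\end{assumption}

Thus the noise enters $x^0$ and travels down a Kolmogorov chain, as in \cite{DM}. The columns of $\nabla\beta_T\,\sigma$ are the first Lie brackets of the noise with the closed-loop drift. Together with the columns of $\sigma$ they span the blocks $x^0$ and $x^1$, and the control may act on both. In particular, it may steer components which carry no noise.

\begin{theorem}\label{th1}
Let Assumptions \ref{H1}--\ref{H3} hold. There is an integer $s_0$ such that, for every $\rho>0$, there is $t_0<T$ with the following properties.
\begin{enumerate}[\rm(i)]
\item If $f\in C_c^\infty([0,T]\times\R^n)$ and $\tn f_{s_0}\le\rho$, then \eqref{HJB} has a unique smooth solution $U^f$ on $[t_0,T]\times\R^n$ with $\tn{U^f-U_\infty}_s<\infty$ for all $s$. Here $U_\infty(t)$ is the solution, constant in $x$, determined by the data outside the ball and by $f=0$. The feedback $\Psi=\psi(t,x,\jet U^f)$ is a closed-loop equilibrium strategy on $[t_0,T]$.
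\item For two such functions $f,\tilde f$ and every $s$,
\[
\tn{U^f-U^{\tilde f}}_s\le\cC\,\tn{f-\tilde f}_s,
\]
where $\cC$ depends on $f$ and $\tilde f$ only through a bound for $\tn f_{s+s_0}+\tn{\tilde f}_{s+s_0}$.
\end{enumerate}
\end{theorem}

The second result is local in space and does not use Assumptions \ref{H2}--\ref{H3}. Call $x_0\in\R^n$ \emph{regular} if, for $(t,x,\jet)$ near $(T,x_0,\jet U_T(x_0))$, the function $\cH(t,x,\cdot,\jet)$ has a unique minimizer $\psi(t,x,\jet)$, the map $\psi$ is smooth, and $\cH_{uu}>0$ at the minimizer. Then $u_T$ and $\beta_T$ are defined near $x_0$. Evaluating at $(T,x_0,u_T(x_0),\jet U_T(x_0))$, set
\[
K=\cH_{uu}\in\R^{k\times k},\quad \Gamma=\cG_u\in\R^{m\times k},\quad \Lambda=\Phi_z\in\R^{m\times d},\quad \Xi=K^{-1}\Gamma^\top\Lambda\in\R^{k\times d}.
\]
The matrix $\Xi$ measures the forward-backward coupling. It vanishes in the two standard time-consistent cases: $\Lambda=0$ if the cost does not involve $(Y,Z)$, and $\Gamma=0$ if the cost is $Y(t)$ itself. Consider two conditions at the same point.
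\begin{enumerate}
\item[\bf(A)] The matrix $\sigma$ is constant of rank $d$, and some $\xi\in\R^n$ satisfies
\[
\xi^\top\sigma=0,\qquad \xi^\top\nabla\beta_T(x_0)\,\sigma=0,\qquad \xi^\top b_u\,\Xi\ne0.
\]
\item[\bf(B)] $d=1$, and the vectors $\sigma$ and $\sigma_u\Xi$ are linearly independent.
\end{enumerate}
In (A) the control acts beyond the first brackets. In (B) it turns the direction of the noise, and brackets play no role.

\begin{theorem}\label{th2}
Let $x_0$ be a regular point at which {\rm(A)} or {\rm(B)} holds. Neighborhoods below are relative to $[0,T]\times\R^n$.
\begin{enumerate}[\rm(i)]
\item For every integer $l\ge1$ there is $f\in C_c^{4l}([0,T]\times\R^n)$ such that, for every $\e\ne0$, equation \eqref{HJB} with $\e f$ in place of $f$ has no solution $U$ of class $C^{3l+3}$ in any neighborhood of $(T,x_0)$.
\item Suppose that \eqref{HJB} with $f=0$ has a smooth solution $\bar U$ near $(T,x_0)$. Then there are $f\in C_c^\infty([0,T]\times\R^n)$ and $\e_j\downarrow0$ with the following property. For every $\alpha>1/2$, every small neighborhood $\mathcal O$ of $(T,x_0)$ and all large $j$, equation \eqref{HJB} with $\e_jf$ has no solution $U\in C^{1,2}(\mathcal O)$ satisfying $\sup_{\mathcal O}|\jet U-\jet\bar U|\le\e_j^\alpha$.
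\end{enumerate}
\end{theorem}

Part (i) excludes any existence theory with a fixed loss of derivatives. Part (ii) excludes Lipschitz dependence on the cost, whichever classical solution is selected. For linear dynamics the two theorems give an exact criterion.

\begin{corollary}\label{cor1}
Let $b=Ax+Bu$ and $\sigma=\Sigma$ with constant matrices. Assume that $\Sigma$ has rank $d<n$ and that $(A,\Sigma)$ is controllable. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item $\cR(B)\subset\cR(\Sigma)+\cR(A\Sigma)$.
\item For some $\delta_0>0$, the conclusion of Theorem \ref{th1} holds for all $g,h,\ell,h_0,G$ which satisfy Assumptions \ref{H1}--\ref{H2} and $\sup|\nabla u_T|\le\delta_0$.
\end{enumerate}
\end{corollary}

\begin{example}
Let $dX_1=dW$ and $dX_i=X_{i-1}ds$ for $2\le i\le n$, and add a scalar control to the drift of $X_j$. The uncontrolled diffusion satisfies H\"ormander's condition, yet {\rm(b)} holds if and only if $j\le2$.
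\end{example}

\begin{remark}
The threshold has a heuristic explanation, which the proofs do not use. Take a frequency $\xi$ in a controlled direction that the noise reaches after $i$ brackets. During a time $\tau$ the noise damps it by $\exp(-c|\xi|^2\tau^{2i+1})$. The coupling between $V$ and $\theta$ amplifies it by $\exp(\cC|\xi|\tau^{1+i/2})$. The product is bounded for all $\xi$ and all $\tau\le1$ exactly when $i\le1$.
\end{remark}

We return to the problem of \cite{LM}, with $d=1$, constant matrices and symmetric weights:
\begin{equation}\label{LQ}
\begin{gathered}
b=Ax+Bu,\quad \sigma=Cx+Du,\quad g=\widehat Ax+\widehat Bu+\widehat Cy+\widehat Dz,\quad h=Hx,\\
2\ell=\langle Qx,x\rangle+\langle Ru,u\rangle+\langle My,y\rangle+\langle Nz,z\rangle,\quad 2h_0=\langle G_1x,x\rangle,\quad 2G=\langle G_2y,y\rangle.
\end{gathered}
\end{equation}

\begin{corollary}\label{cor2}
Let $n\ge2$ and $m,k\ge1$. There is a nonzero polynomial in the entries of the matrices in \eqref{LQ} with the following property. If $R>0$, $N\ge0$, $G_1\ge0$ and the polynomial does not vanish, then {\rm(B)} holds at a regular point. In that case Theorem \ref{th2}{\rm(ii)} applies to the solution $\bar U$ given by the equilibrium Riccati equation.
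\end{corollary}

Condition (B) cannot hold when $n=1$, the case in which \cite{LM} solves the Riccati equation. So the step from $n=1$ to $n\ge2$ brings an instability which the Riccati equation does not detect.

For the best known time-inconsistent problem we prove more. Let $\vartheta\ne0$, $\gamma>0$, $d=m=k=1$, $n=2$, and
\begin{equation}\label{MV}
b=(\vartheta u,0)^\top,\quad \sigma=(u,1)^\top,\quad g=0,\quad h=x_1,\quad \ell=\tfrac\gamma2z^2,\quad h_0=-x_1,\quad G=0.
\end{equation}
Here $X_1$ is the discounted wealth in a Black--Scholes market with Sharpe ratio $\vartheta$, and $X_2$ determines the stock price. Since $Y(s)=\mE_sX_1(T)$,
\[
\cJ=\tfrac\gamma2\operatorname{Var}_tX_1(T)-\mE_tX_1(T)+\mE_t\int_t^Tf(s,X(s))ds.
\]
For $f=0$, the constant $\Psi=\vartheta/\gamma$ is the equilibrium of Basak and Chabakauri \cite{BC}. Recall that $f$ has Gevrey order $\varsigma$ if $|\partial_{t,x}^\alpha f|\le\cC^{|\alpha|+1}(|\alpha|!)^\varsigma$ for all $\alpha$.

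\begin{theorem}\label{th3}
For every $\varsigma>1$ there is $f\in C_c^\infty([0,T]\times\R^2)$ of Gevrey order $\varsigma$ with the following property. For every $\e\ne0$ and every $t_0<T$, the problem \eqref{MV} with running cost $\e f$ has no closed-loop equilibrium strategy on $[t_0,T]$ whose $x$-derivatives of orders $0,\dots,12$ are bounded and continuous.
\end{theorem}

\begin{remark}
Theorem \ref{th1} is local in time. Theorems \ref{th2} and \ref{th3} concern classical solutions and smooth strategies, and they do not exclude rougher equilibria. The number $12$ is not claimed to be optimal.
\end{remark}

Equilibrium HJB equations for diffusions were developed by Yong \cite{Yong} and by Bj\"ork, Khapko and Murgoci \cite{BKM}. For FBSDEs, Wang, Yong and Zhou \cite{WYZ} proved well-posedness when the diffusion is uncontrolled and non-degenerate. L\"u and Ma \cite{LM} characterized the linear equilibria of the linear quadratic problem with controlled diffusion, and solved the Riccati equation in dimension one. L\"u, Ma and Wang \cite{LMW1} solved it in every dimension for positive, monotone weights.

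For forward systems whose cost depends on the initial time, uniformly elliptic controlled diffusions were treated locally by Lei and Pun \cite{LP} and globally by L\"u, Ma and Wang \cite{LMW2}. The closest work on degenerate noise is \cite{LMW3}, which also concerns forward systems with non-exponential discounting. It constructs set-valued solutions. It obtains continuous equilibria when the diffusion is elliptic outside a set on which the state is frozen. It also gives a smooth problem with no continuous equilibrium, in which two controls are optimal from the same initial pair. In Theorem \ref{th1} the diffusion is elliptic nowhere. The obstruction in Theorems \ref{th2} and \ref{th3} is of another kind: it comes from the dependence on $Z$, and it is triggered immediately by arbitrarily small perturbations.

The three proofs rest on the following ideas.
\begin{enumerate}
\item At one bracket, the derivatives lost through the coupling exactly equal those gained by hypoellipticity, so a short time interval provides no small factor. We obtain one by rescaling the chain, and we restore the hypoelliptic gain by a bounded exponential weight. Weights of this type go back to H\'erau, Sj\"ostrand and Stolk \cite{HSS}, and the hierarchy of cross terms to hypocoercivity \cite{Villani}.
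\item Under (A) or (B) we find rapidly growing modes of the linearized equation. We localize them by asymptotic expansions in the manner of Lax \cite{Lax} and Ivrii and Petkov \cite{IP}. Statements like Theorem \ref{th2}(i) are known for non-hyperbolic first order systems \cite{Met,NT}. The passage from linear growth to a failure of Lipschitz dependence appears in \cite{GT,GN}.
\item For Theorem \ref{th3} we show that the nonlinear terms of any smooth solution are much smaller than the perturbation. The tool is a conditional H\"older estimate in the spirit of John \cite{John}.
\end{enumerate}

Sections \ref{sec2}, \ref{sec3} and \ref{sec4} contain the proofs of Theorems \ref{th1}, \ref{th2} and \ref{th3}. The corollaries are proved at the end of Section \ref{sec3}. From now on $\tau=T-t$ and $\bfe=(1,0,\dots,0)^\top\in\R^{1+m}$.

\section{Proof of Theorem \ref{th1}}\label{sec2}

We need a verification result and a linear estimate. The first is a version of the verification theorems in \cite{BKM,WYZ}. We prove it because both implications will be used, with degenerate noise.

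\begin{proposition}\label{ver}
Let $\Psi$ be a strategy. Let $U=(V,\theta)\in C^{1,2}([t_0,T]\times\R^n)$ satisfy the first two lines of \eqref{HJB}, with $\jet U$ of polynomial growth. Then $\Psi$ is a closed-loop equilibrium strategy if and only if the third line of \eqref{HJB} holds.
\end{proposition}

\begin{proof}
Fix $(t,x,v)$. Let $\delta\cH$ and $\delta\cG$ be the changes of $\cH$ and $\cG$ when $\Psi$ is replaced by $\Psi+v$, with $U$ fixed. Put
\[
\tilde Y=Y^\e-\theta(s,X^\e),\qquad \tilde Z=Z^\e-\nabla\theta(s,X^\e)\sigma(s,X^\e,u^\e).
\]
By It\^o's formula,
\[
d\tilde Y=-\big[\tilde g+\mathbf 1_{[t,t+\e)}\delta\cG(s,X^\e)\big]ds+\tilde ZdW,\qquad \tilde Y(T)=0,\qquad |\tilde g|\le\cC(|\tilde Y|+|\tilde Z|).
\]
The standard $L^2$ estimate shows that $(\tilde Y,\tilde Z)=0$ on $[t+\e,T]$ and that $\mE\sup|\tilde Y|^2+\mE\int_t^T|\tilde Z|^2ds\le\cC\e^2$. By the Cauchy--Schwarz inequality,
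\[
Y^\e(t)=\theta(t,x)+\e\,\delta\cG(t,x)+o(\e),
\]
and replacing $(Y^\e,Z^\e)$ by $(\theta,\nabla\theta\,\sigma)$ in $\ell$ changes the cost by $O(\e^{3/2})$.

The function $P=V-G(\theta)$ satisfies $P(T,\cdot)=h_0$ and, for every $u$,
\[
P_t+\cL^uP+\ell(t,x,u,\theta,\nabla\theta\,\sigma)+f=\big(V_t+\cH+f\big)-G_y(\theta)\big(\theta_t+\cG\big).
\]
It\^o's formula for $P(s,X^\e)$ therefore gives
\begin{align*}
\cJ(t,x;u^\e)&=P(t,x)+\mE\int_t^{t+\e}\big(\delta\cH-G_y(\theta)\delta\cG\big)(s,X^\e)ds+G(Y^\e(t))+o(\e)\\
&=V(t,x)+\e\,\delta\cH(t,x)+o(\e).
\end{align*}
Likewise $\cJ(t,x;u^0)=V(t,x)$. Hence the quotient in Definition \ref{def} tends to $\delta\cH(t,x)$. This proves the claim, the value $t=T$ being covered by continuity.
\end{proof}

Let $\nabla_i$ be the gradient in $x^i$, and $\Delta_0$ the Laplacian in $x^0$. For $0\le\e\le1$ and $0\le\tau\le\tau_1\le1$, consider the linear system
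\begin{equation}\label{lin}
\begin{cases}
\partial_\tau p=(\frac12\Delta_0+\e\Delta+\beta\cdot\nabla)p+a\cdot\nabla_0q+F_0,\\
\partial_\tau q=(\frac12\Delta_0+\e\Delta+\beta\cdot\nabla)q+c\cdot\nabla_1p+\tilde c\cdot\nabla_0(p,q)+F_1
\end{cases}
\end{equation}
for $w=(p,q)$ with values in $\R\times\R^m$. The coefficients $a,c,\tilde c$ are matrix-valued, and $F=(F_0,F_1)$.

\begin{lemma}\label{energy}
Let Assumptions \ref{H2}--\ref{H3} hold. Let $\beta-Ax$, $a$, $c$, $\tilde c$ be bounded with all their $x$-derivatives, and let $\beta^i$ be independent of $x^0,\dots,x^{i-2}$ for $i\ge2$. Suppose that $J_i=\partial\beta^i/\partial x^{i-1}$ satisfies
\begin{equation}\label{close}
\langle J_i^\top\zeta,\bar J_i^\top\zeta\rangle\ge\tfrac\delta2|\zeta|^2\qquad\text{for all }\tau,\ x,\ \zeta\text{ and }1\le i\le r.
\end{equation}
If $w$ and $F$ are continuous in $\tau$ with values in every $H^s$, then
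\[
\|w(\tau)\|^2\le\cC\Big(\|w(0)\|_{H^1}^2+\int_0^\tau\|F\|^2d\tau'\Big).
\]
The constant does not depend on $\e$. It depends on $\beta-Ax,a,c,\tilde c$ only through bounds for their $x$-derivatives up to an order $k_0\ge1$ determined by the dimensions.
\end{lemma}

\begin{proof}
\textbf{Step 1}. We construct the exponent of the weight.

For $\zeta=(\zeta_0,\dots,\zeta_r)\in\R^n$ and $n_*=\prod_{i=0}^r(2i+1)$, set
\[
\omega=\Big(1+\sum_{i=0}^r|\zeta_i|^{2n_*/(2i+1)}\Big)^{1/(2n_*)},\qquad
\varrho_i=\frac{|\zeta_i|}{\omega^{2i+1}},\qquad
\cX=\sum_{i=1}^r(J_i^\top\zeta_i)\cdot\nabla_{\zeta_{i-1}}.
\]
Then $\varrho_i\le1$, $\sum_i\varrho_i^2\ge1-\omega^{-2}$ and $|\cX\omega|\le\cC\omega^3$. Put $E_i=\omega^{-4i}\langle\zeta_{i-1},\bar J_i^\top\zeta_i\rangle$. In $\cX E_i$, the term in which the factor $\zeta_{i-1}$ is differentiated is bounded below by \eqref{close}. All other terms retain that factor. Hence
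\[
\cX E_i\ge\omega^2\big(\tfrac\delta2\varrho_i^2-\cC_0\varrho_{i-1}\big).
\]
Choose $\alpha_r,\alpha_{r-1},\dots,\alpha_0\ge4/\delta$, in this order, so that $\cC_0^2\alpha_i^2/(\delta\alpha_{i-1})\le1/(2r)$. Then $\cC_0\alpha_i\varrho_{i-1}\le\frac\delta4\alpha_{i-1}\varrho_{i-1}^2+\frac1{2r}$, and so
\[
\tfrac\delta2\alpha_0|\zeta_0|^2+\sum_{i=1}^r\alpha_i\cX E_i\ge\omega^2\Big(\sum_{i=0}^r\varrho_i^2-\frac12\Big)\ge\frac{\omega^2}2-1.
\]
With $c_0=1/(\delta\alpha_0)$ and $E=2c_0\sum_{i\ge1}\alpha_iE_i$, this reads
\begin{equation}\label{escape}
|\zeta_0|^2+\cX E\ge c_0(\omega^2-2).
\end{equation}
The function $E(x,\zeta)$ is bounded. It does not depend on $\tau$, nor on $x$ outside a ball.

\medskip
\textbf{Step 2}. We compute the commutator with the drift.

Let $L\ge1$ be chosen later. Substitute $\zeta_i=L^i\xi_i$, where $\xi$ is the Fourier variable. Let $S^\mu$ be the class of symbols $\mathsf a(x,\xi)$ satisfying
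\[
|\partial_x^\alpha\partial_\xi^\gamma\mathsf a|\le\cC_{\alpha\gamma}\,\omega^{\mu-[\gamma]},\qquad[\gamma]=\sum_i(2i+1)|\gamma_i|.
\]
Thus $\omega\in S^1$, $\xi_i\in S^{2i+1}$ and $E\in S^0$. Put $\|v\|_\mu=\|\Op(\omega^\mu)v\|$, where $\Op$ is the standard quantization. These are the classes of the admissible metric $|dx|^2+\sum_i\omega^{-4i-2}|d\xi_i|^2$. We use the following facts \cite[Sections 18.4--18.6]{Hor}, in which each bound involves finitely many seminorms.
\begin{itemize}
\item If $\mathsf a\in S^\mu$ and $\mathsf b\in S^{\mu'}$, then the symbol of $\Op(\mathsf a)\Op(\mathsf b)$ equals $\sum_{|\gamma|<j}\partial_\xi^\gamma\mathsf a\,(-\ii\partial_x)^\gamma\mathsf b/\gamma!$ modulo $S^{\mu+\mu'-j}$.
\item $\Op(\mathsf a)^*-\Op(\mathsf a^*)\in\Op S^{\mu-1}$ and $\|\Op(\mathsf a)v\|_{\mu'}\le\cC\|v\|_{\mu+\mu'}$.
\item (G\aa rding) If $\mathsf a\in S^{2\mu}$ is a matrix symbol with Hermitian part at least $c_*\omega^{2\mu}I$, $c_*>0$, then $\re\langle\Op(\mathsf a)v,v\rangle\ge\frac{c_*}2\|v\|_\mu^2-\cC\|v\|_\mu\|v\|_{\mu-1}$.
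\end{itemize}

We claim that, if $\mathsf a\in S^\mu$ is scalar and independent of $x$ outside a ball, then
\begin{equation}\label{comm}
[\Op(\mathsf a),\beta\cdot\nabla]-L^{-1}\Op(\cX\mathsf a)\in\Op S^{\mu+1}.
\end{equation}
Indeed, the symbol of the commutator has the expansion
\[
-\beta\cdot\nabla_x\mathsf a+\sum_{i=0}^r\sum_{\gamma\ne0}\frac1{\gamma!}\,\partial_\xi^\gamma\mathsf a\,\big((-\ii\partial_x)^\gamma\beta^i\big)\cdot\ii\xi_i,
\]
which is finite and exact for the part $Ax$ of $\beta$. The first term is in $S^\mu$. The term with indices $(i,\gamma)$ has order $\mu+2i+1-[\gamma]$, which is at most $\mu$ if $i=0$. If $i\ge1$, this term vanishes unless $\gamma$ involves only the blocks $i-1,\dots,r$. In that case $[\gamma]\ge2i$, except when $\gamma$ is a single derivative in the block $i-1$. The exceptional terms add up to $\sum_i(J_i^\top\xi_i)\cdot\nabla_{\xi_{i-1}}\mathsf a=L^{-1}\cX\mathsf a$. This proves \eqref{comm}.

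\medskip
\textbf{Step 3}. We derive the energy inequality.

For $\mu=0,1$, let $\mathsf A_\mu$ be the symmetric part of $\Op(\omega^{2\mu}e^{-LE}+\cC_L\omega^{2\mu-2})$. By G\aa rding's inequality, $\langle\mathsf A_\mu v,v\rangle$ is equivalent to $\|v\|_\mu^2$ once $\cC_L$ is large. Define
\[
\cE=L^{-1}\langle\mathsf A_1p,p\rangle+\langle\mathsf A_0q,q\rangle,\qquad
\Upsilon=\big(L^{-1/2}\Op(\omega^2)p,\ \Op(\omega)q\big).
\]
We compute as if $w$ had compact support in $x$. The general case follows by applying cutoffs $\chi(x/j)$, since their commutators with $Ax\cdot\nabla$ tend strongly to zero in every $H^s$.

By \eqref{comm}, $2\re\langle\mathsf A_\mu(\frac12\Delta_0+\beta\cdot\nabla)v,v\rangle$ equals
\[
-\re\big\langle\Op\big(\omega^{2\mu}e^{-LE}(|\xi_0|^2+\cX E-2\mu L^{-1}\omega^{-1}\cX\omega)\big)v,v\big\rangle+O(\|v\|_{\mu+1}\|v\|_\mu).
\]
An integration by parts gives, for some $c_1>0$,
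\[
2\re\langle\mathsf A_\mu\Delta v,v\rangle\le-c_1\|\nabla v\|_\mu^2+\cC\|\nabla v\|_\mu\|v\|_\mu\le\cC\|v\|_\mu^2.
\]
The term with $\tilde c$ contributes $O(\|\Upsilon\|\cE^{1/2})$ to $\cE'$, and $F$ contributes $O(\|\Upsilon\|\|F\|)$. Adding the terms with $a$ and $c$, we obtain
\[
\cE'\le-\re\langle\Op(e^{-LE}\mathsf N)\Upsilon,\Upsilon\rangle+\cC\|\Upsilon\|\big(\cE^{1/2}+\|F\|\big),
\]
where $\cC$ depends on $L$ and
\[
\mathsf N=\frac{|\xi_0|^2+\cX E}{\omega^2}\,I-2\begin{pmatrix}
L^{-1}\omega^{-3}\cX\omega&\ii L^{-1/2}\omega^{-1}a\cdot\xi_0\\
\ii L^{1/2}\omega^{-3}c\cdot\xi_1&0
\end{pmatrix}\in S^0.
\]
Now $|\xi_0|\le\omega$ and $|\xi_1|\le\omega^3/L$. So the last matrix is $O(L^{-1/2})$ pointwise, with a constant independent of $L$. By \eqref{escape} we can fix $L$ so that the Hermitian part of $\mathsf N+2c_0\omega^{-2}I$ is at least $\frac{c_0}2I$. Since $e^{-LE}$ is bounded below and $\|\Upsilon\|_{-1}\le\cC\cE^{1/2}$, G\aa rding's inequality yields, for some $c_2>0$,
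\[
\cE'\le-c_2\|\Upsilon\|^2+\cC\|\Upsilon\|\big(\cE^{1/2}+\|F\|\big)\le\cC\big(\cE+\|F\|^2\big).
\]
We conclude by Gronwall's inequality, because $\cC^{-1}\|w\|^2\le\cE\le\cC\|w\|_{H^1}^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
\textbf{Step 1}. We identify the linearized equation.

The function $U_\infty$ solves an ordinary differential equation and exists for small $\tau$. For $w=U-U_\infty$, equation \eqref{HJB} is the case $\e=0$ of
\begin{equation}\label{visc}
\partial_\tau w=(\tfrac12\Delta_0+\e\Delta+Ax\cdot\nabla)w+\mathcal F(\tau,x,w,\nabla w)+f\bfe,\qquad w(0)=w_0\in C_c^\infty.
\end{equation}
Here $\mathcal F$ is smooth. Outside a ball it does not depend on $x$, and $\mathcal F(\tau,x,0,0)=0$ there.

The terms of $\cH$ which contain $u$ involve $\jet U$ only through $\theta$, $\nabla_0\theta$, $\nabla_0V$ and $\nabla_1V$. The same is therefore true of $\psi$. Moreover $\cH_u=0$ at $u=\psi$, so the variation of $\psi$ does not appear in the linearized equation for $V$. Consequently, for any given $w$, the operator
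\begin{equation}\label{linop}
\tfrac12\Delta_0+\e\Delta+Ax\cdot\nabla+\mathcal F_{\nabla w}(\tau,x,w,\nabla w)\cdot\nabla
\end{equation}
has the form required in \eqref{lin}, with $\beta=b(t,x,\psi(t,x,\jet U))$. At $\tau=0$ we have $\beta=\beta_T$. Hence there is $\eta_0>0$ such that Lemma \ref{energy} applies, with a fixed constant, as long as
\begin{equation}\label{boot}
\tau\le\eta_0,\qquad\|w(\tau)-w_0\|_{C^{k_0+1}}\le\eta_0.
\end{equation}

\medskip
\textbf{Step 2}. We prove existence.

Put $s_0=k_0+n+3$ and let $0<\e\le1$. The linear part of \eqref{visc} generates an Ornstein--Uhlenbeck semigroup, which maps $H^{s-1}$ to $H^s$ with norm $O((\e\tau)^{-1/2})$. By the usual contraction argument, \eqref{visc} has a local solution, continuous in every $H^s$. It persists while its $H^{s_0}$ norm stays bounded.

Assume \eqref{boot}, and let $|\alpha|\le s$ with $s\ge2$. Then $\partial^\alpha w$ solves the evolution equation with the operator \eqref{linop} and a source $F^\alpha$. No derivative of $w$ of order $s+1$ occurs in $F^\alpha$. Since $\|w\|_{C^2}$ is bounded, Moser's composition and commutator estimates \cite[Chapter 13, Section 3]{Taylor} give
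\[
\|F^\alpha\|\le\cC_s(1+\|w\|_{H^s})+\tn f_s.
\]
Lemma \ref{energy} and Gronwall's inequality now imply
\begin{equation}\label{Hs}
\|w(\tau)\|_{H^s}\le\cC_s(1+\tn f_s),
\end{equation}
uniformly in $\e$.

Take $s=s_0$. By \eqref{visc}, $(\partial_\tau-Ax\cdot\nabla)w$ is bounded in $C^{k_0+1}$. So $w(\tau,x)=w_0(e^{\tau A}x)+O(\tau)$ in that norm. Since $w_0$ has compact support, $\|w(\tau)-w_0\|_{C^{k_0+1}}\le\cC_\rho\tau$. By continuity, there is $\tau_0>0$, depending on $\rho$ but not on $\e$, such that the solution exists on $[0,\tau_0]$ and satisfies \eqref{boot} with $\eta_0/2$ in place of $\eta_0$.

By the Arzel\`a--Ascoli theorem, a subsequence converges as $\e\to0$, locally uniformly with all $x$-derivatives. The limit satisfies the same bounds and solves \eqref{visc} with $\e=0$. It is smooth by the equation. Put $t_0=T-\tau_0$. The feedback $\Psi$ is bounded with bounded $x$-derivatives, and it is an equilibrium by Proposition \ref{ver}.

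\medskip
\textbf{Step 3}. We prove stability and uniqueness.

Every solution in the class of (i) is continuous in each $H^s$, because $w(\tau,e^{-\tau A}\,\cdot)$ is Lipschitz in $\tau$ with values in $H^s$. Let $w$ and $\tilde w$ correspond to $f$ and $\tilde f$, and let both satisfy \eqref{boot}. Their difference solves a linear equation whose operator is, up to terms of order zero, the average of \eqref{linop} along the segment from $w$ to $\tilde w$. Averaging preserves the hypotheses of Lemma \ref{energy}. For $|\alpha|\le s$, the source in the equation for $\partial^\alpha(w-\tilde w)$ has norm at most $\cC\|w-\tilde w\|_{H^s}+\tn{f-\tilde f}_s$. Here $\cC$ depends on the $C^{s+1}$ norms of $w$ and $\tilde w$. Lemma \ref{energy}, Gronwall's inequality and \eqref{Hs} give (ii).

For $f=\tilde f$, the same argument shows that any solution in the class agrees with the constructed one as long as it satisfies \eqref{boot}. The constructed solution satisfies \eqref{boot} with $\eta_0/2$. By continuity the two agree on $[0,\tau_0]$.
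\end{proof}

\section{Proof of Theorem \ref{th2}}\label{sec3}

Near $(T,x_0)$, and for $\jet U$ near $\jet U_T(x_0)$, equation \eqref{HJB} reads
\[
\partial_\tau U=\mathcal F(\tau,x,\jet U)+f\bfe,\qquad U|_{\tau=0}=U_T,
\]
where now $\mathcal F=(\cH,\cG)|_{u=\psi}$. In part (ii) a smooth solution $\bar U$ is given. In part (i), the equation with $f=0$ determines a formal Taylor series in $\tau$. By Borel's lemma this is the Taylor series of a smooth function $\bar U$. In both cases $\mathsf r=\mathcal F(\tau,x,\jet\bar U)-\partial_\tau\bar U$ vanishes to infinite order at $\tau=0$, and $\mathsf r=0$ in part (ii).

Let $\cP$ be the linearization of $\partial_\tau-\mathcal F$ at $\bar U$. If $U$ solves \eqref{HJB} with $\e f$ and $w=U-\bar U$, then, wherever $|\jet w|$ is small,
\begin{equation}\label{eqw}
\cP w=\e f\bfe+\mathsf r+\cQ,\qquad|\cQ|\le\cC|\jet w|^2,\qquad w|_{\tau=0}=0.
\end{equation}
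For large $\lambda$ put $D_\lambda=\{0\le\tau\le\lambda^{-1},\ |x-x_0|\le\lambda^{-1/2}\}$. Both parts of the theorem follow from the next estimate.

\begin{lemma}\label{test}
For all large $\lambda$ there is a real smooth function $f_\lambda$, supported in $D_\lambda\cap\{1<\lambda^2\tau<2\}$, such that $\|f_\lambda\|_{C^j}\le\cC_j\lambda^{3j}$ for every $j$ and the following holds. For each integer $N\ge1$ there is $K_N$ such that
\[
|c|\le K_N\Big(\sup_{D_\lambda}e^{-\lambda^2\tau/40}|\cP w-cf_\lambda\bfe|+\lambda^{-N}\sup_{D_\lambda}|w|\Big)
\]
whenever $\lambda\ge K_N$, $c\in\R$, $w\in C^{1,2}(D_\lambda)$ and $w|_{\tau=0}=0$.
\end{lemma}

\begin{proof}
\textbf{Step 1}. We write out $\cP$.

Evaluate all coefficients, including $K$, $\Gamma$ and $\Lambda$, along $\bar U$ and $u=\psi(t,x,\jet\bar U)$. Let $\sigma_i$ and $\Lambda_i$ be the columns of $\sigma$ and $\Lambda$. Put $S_i=\sigma_i\cdot\nabla$, and write the generator as $\cL=\frac12\sum_iS_i^2+\beta\cdot\nabla$. In case (A), $\beta=\beta_T$ at $\tau=0$.

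Let $w=(p,q)$. Differentiating the identity $\cH_u=0$ shows that the variation $\dot u$ of the minimizer satisfies
\[
-K\dot u=b_u^\top\nabla p+\sum_i(\partial_u\sigma_i)^\top\big(\nabla^2p\,\sigma_i+(\nabla q)^\top\Lambda_i\big)+O(q,Sq).
\]
In this step $O(\cdot)$ denotes a linear combination of its arguments with smooth coefficients. Since $\cH_u=0$ and $\cG_u=\Gamma$,
\[
\cP w=\begin{pmatrix}
\partial_\tau p-\cL p-\sum_i\Lambda_i^\top S_iq+O(q)\\[2pt]
\partial_\tau q-\cL q-\Gamma\dot u+O(q,Sq)
\end{pmatrix}.
\]
In case (A), $-K\dot u=b_u^\top\nabla p+O(q,Sq)$. In case (B), with $S=S_1$,
\[
-K\dot u=\sigma_u^\top\nabla(Sp+\Lambda^\top q)+O(\nabla p,q,Sq).
\]

\medskip
\textbf{Step 2}. We find a growing mode.

In case (A), choose a unit vector $\eta\in\R^d$ and multiply $\xi$ by a real number so that $\xi^\top b_u\Xi\eta=1$. Put $\phi_0(x)=\xi\cdot x$ and $\kappa=3$.

In case (B), put $\eta=1$ and $\kappa=2$. Choose $\xi$ with $\xi^\top\sigma=0$ and $\xi^\top\sigma_u\Xi=9/10$ at the base point $(\tau,x)=(0,x_0)$. Since $\sigma\ne0$ there, the flow-box theorem gives $\phi_0$ with $\nabla\phi_0(x_0)=\xi$ and $S\phi_0=0$ for $\tau=0$ and $x$ near $x_0$.

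In both cases let $\phi$ solve $\partial_\tau\phi=\beta\cdot\nabla\phi$, $\phi|_{\tau=0}=\phi_0$, near the base point. Then $S_i\phi=O(\tau)$. In case (A) we also have $\partial_\tau S_i\phi(0,x_0)=\xi^\top\nabla\beta_T(x_0)\sigma_i=0$, so that $S_i\phi=O(\tau|x-x_0|+\tau^2)$. Choose $\tilde\eta\in\R^n$ with $\sigma^\top\tilde\eta=\eta$ at the base point, and set
\[
\phi_\lambda=\lambda^\kappa\phi+\lambda\tilde\eta\cdot x,\qquad s=\lambda^2\tau,\qquad y=\lambda^{1/2}(x-x_0),\qquad I_\lambda=\operatorname{diag}(\lambda,I_m).
\]
Conjugate the operators $\lambda^{-2}(\partial_\tau-\beta\cdot\nabla)$, $\lambda^{-1}S_i$ and $\lambda^{-\kappa}\nabla$ by $e^{\ii\phi_\lambda}$, and pass to the variables $(s,y)$. By Taylor's formula and the bounds on $S_i\phi$, the results have expansions in nonnegative powers of $\lambda^{-1/2}$. Their leading terms are $\partial_s$, $\ii\eta_i$ and $\ii\xi$. Hence, for every $J$,
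\begin{equation}\label{expand}
\lambda^{-2}I_\lambda e^{-\ii\phi_\lambda}\,\cP\,e^{\ii\phi_\lambda}I_\lambda^{-1}=\partial_s-\mathsf M+\sum_{j=1}^J\lambda^{-j/2}\mathsf M_j+\lambda^{-(J+1)/2}\mathsf R_{J,\lambda}.
\end{equation}
Here $\mathsf M_j$ and $\mathsf R_{J,\lambda}$ are differential operators in $y$ of order at most two. The coefficients of $\mathsf M_j$ are polynomials in $(s,y)$. Those of $\mathsf R_{J,\lambda}$, and their $y$-derivatives, have polynomial bounds in $s$ on $D_\lambda$, uniformly in $\lambda$. The matrix $\mathsf M$ is constant, and we compute it from Step 1 at the base point.

In case (A), put $\pi=\Gamma K^{-1}b_u^\top\xi$. Then $(\Lambda\eta)^\top\pi=1$ and
\[
\mathsf M=-\frac12I+\begin{pmatrix}0&\ii(\Lambda\eta)^\top\\-\ii\pi&0\end{pmatrix}.
\]
Thus $\mathsf M^\top\mathsf l=\nu\mathsf l$ with $\mathsf l=(1,\ii\Lambda\eta)$ and $\nu=1/2$.

In case (B), put $\pi=\Gamma K^{-1}\sigma_u^\top\xi$. Then $\Lambda^\top\pi=9/10$ and
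\[
\mathsf M=-\frac12I+\begin{pmatrix}0&\ii\Lambda^\top\\\pi&-\ii\pi\Lambda^\top\end{pmatrix}.
\]
The number $\mu_0=\frac35+\frac3{10}\ii$ is a simple root of
\begin{equation}\label{root}
\mu^2+\tfrac9{10}\ii\mu-\tfrac9{10}\ii=0.
\end{equation}
Thus $\mathsf M^\top\mathsf l=\nu\mathsf l$ with $\mathsf l=(1,\frac{10}9\mu_0\Lambda)$ and $\nu=\mu_0-\frac12$. In both cases $\re\nu\ge1/10$.

\medskip
\textbf{Step 3}. We solve the transposed equation approximately.

Fix a real, nonzero $\chi\in C_c^\infty(\{|y|<1\})$ and put $\bfv^0=\chi(y)e^{-\nu s}\mathsf l$. Denoting formal transposes by a prime, solve successively
\[
(\partial_s+\mathsf M^\top)\bfv^j=\sum_{i=1}^j\mathsf M_i'\bfv^{j-i},\qquad j\ge1.
\]
The operator $\partial_s+\mathsf M^\top-\nu$ maps the vector polynomials in $s$ onto themselves, as the Jordan form of $\mathsf M$ shows. So each $\bfv^j$ can be taken to be $e^{-\nu s}$ times a polynomial in $s$ with coefficients in $C_c^\infty(\{|y|<1\})$. Take $J=2N+4$ and
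\[
\bfv=\lambda^{-1}e^{-\ii\phi_\lambda}I_\lambda\sum_{j=0}^J\lambda^{-j/2}\bfv^j.
\]
By \eqref{expand}, on $D_\lambda$ we have $|\bfv|\le\cC_Ne^{-s/20}$ and $|\cP'\bfv|\le\cC_N\lambda^{-N}e^{-s/20}$. Integrate by parts over $D_\lambda$. The only boundary term is at $s=\lambda$, and it is exponentially small. Hence
\begin{equation}\label{parts}
\Big|\iint_{D_\lambda}\bfv^\top\cP w\,dsdy\Big|\le\cC_N\lambda^{-N}\sup_{D_\lambda}|w|.
\end{equation}

Choose a real $\varpi\in C_c^\infty(1,2)$ with $\int\varpi\,ds\int\chi^2dy=1$. The function $\varpi(s)\chi(y)e^{\nu s+\ii\phi_\lambda}$ has integral $1$ against $\chi(y)e^{-\nu s-\ii\phi_\lambda}$. For its real part or its imaginary part, this integral has modulus at least $1/2$. Call that part $f_\lambda$. It has the required support and derivative bounds, and it does not depend on $N$. On its support, $\bfv^\top\bfe=\chi e^{-\nu s-\ii\phi_\lambda}+O(\lambda^{-1/2})$. Therefore $|\iint f_\lambda\bfv^\top\bfe\,dsdy|\ge1/3$ once $\lambda$ is large in terms of $N$. The lemma follows on inserting $\cP w=cf_\lambda\bfe+(\cP w-cf_\lambda\bfe)$ in \eqref{parts}.
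\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Choose $\lambda_1$ large, $\lambda_{j+1}\ge\lambda_j^3$ and $\lambda_j\ge K_{2j^2}$. The functions $f_{\lambda_j}$ have disjoint supports, and $f_{\lambda_i}=0$ on $D_{\lambda_j}$ for $i<j$.

\smallskip
(i) Let $f=\sum_j\lambda_j^{-12l-1}f_{\lambda_j}$. The series converges in $C^{4l}$, and the derivatives of $f$ up to order $4l$ vanish at $\tau=0$. Suppose that $U\in C^{3l+3}$ is a solution for $\e f$ near $(T,x_0)$. Differentiating the equation in $\tau$ shows inductively that $\partial_\tau^iw|_{\tau=0}=0$ for $i\le3l$. Hence $|\jet w|\le\cC\tau^{3l+1}$, and $|\mathsf r|+|\cQ|\le\cC\tau^{6l+2}$ in \eqref{eqw}. Apply Lemma \ref{test} with $\lambda=\lambda_j$, $N=12l+2$ and $c=\e\lambda^{-12l-1}$. This gives
\[
|\e|\lambda^{-12l-1}\le\cC\big(\lambda^{-36l-3}+\lambda^{-12l-4}+\lambda^{-12l-2}\big),
\]
which is false for large $j$.

\smallskip
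(ii) Let $f=\sum_j\lambda_j^{-j}f_{\lambda_j}\in C_c^\infty$ and $\e_j=\lambda_j^{-j^2}$. Suppose that $U$ is a solution for $\e_jf$ with $|\jet w|\le\e_j^\alpha$ on $\mathcal O$. For large $j$ we have $D_{\lambda_j}\subset\mathcal O$, and \eqref{eqw} holds there with $\mathsf r=0$. Apply Lemma \ref{test} with $\lambda=\lambda_j$, $N=2j^2$ and $c=\lambda^{-j^2-j}$. Since $K_N\le\lambda$,
\[
\lambda^{-j^2-j}\le\cC\lambda\big(\lambda^{-j^2-3j-3}+\lambda^{-2\alpha j^2}+\lambda^{-2j^2}\big),
\]
with $\cC$ independent of $j$ and $U$. As $2\alpha>1$, this is false for large $j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
(a)$\Rightarrow$(b). The spaces $\cR(\Sigma)+\dots+\cR(A^i\Sigma)$ increase to $\R^n$. Take a basis adapted to them which begins with the columns of $\Sigma$. In this basis, $(Ax)^i$ depends only on $x^{i-1},\dots,x^r$ for $i\ge1$, and the block $A_{i,i-1}$ is surjective. By (a), $(Bu)^i=0$ for $i\ge2$. Thus $\bar J_i=A_{i,i-1}$ for $i\ge2$, and $\bar J_1=A_{1,0}+O(\delta_0)$. So Assumption \ref{H3} holds for small $\delta_0$, and Theorem \ref{th1} applies.

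(b)$\Rightarrow$(a). If (a) fails, some $\xi$ satisfies $\xi^\top\Sigma=\xi^\top A\Sigma=0$ and $\xi^\top B\ne0$. Take $m=1$ and
\[
g=\xi^\top Bu,\qquad\ell=\tfrac12(|u|^2+|z|^2)+z_1,\qquad h=h_0=G=0.
\]
Assumptions \ref{H1}--\ref{H2} hold with $\psi=-B^\top\nabla V$ and $u_T=0$. The function $\bar U=0$ solves \eqref{HJB} for $f=0$. Moreover $K=I$, $\Gamma=\xi^\top B$ and $\Lambda=(1,0,\dots,0)$. Hence $\xi^\top B\,\Xi=|B^\top\xi|^2\Lambda\ne0$, and (A) holds. The conclusion of Theorem \ref{th1} would give $\sup|\jet U^{\e f}|=O(\e)$ for each $f\in C_c^\infty$. This contradicts Theorem \ref{th2}(ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
For the data \eqref{LQ}, $\cH$ is quadratic in $u$. At $t=T$ we find $u_T(x)=\Theta x$ and
\begin{gather*}
K=R+D^\top(G_1+H^\top NH)D,\qquad\Gamma=\widehat B+HB+\widehat DHD,\\
\Theta=-K^{-1}\big[B^\top G_1+D^\top(G_1+H^\top NH)C+\Gamma^\top G_2H\big],\\
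\sigma=(C+D\Theta)x_0,\qquad\Lambda=(N-G_2)H\sigma+\widehat D^\top G_2Hx_0.
\end{gather*}
Under the sign conditions $K>0$. So every point is regular, and the Riccati equation gives a smooth solution $\bar U$ near $t=T$.

Let $x_0$ be the first basis vector. The upper $2\times2$ minor of $(\sigma,\,DK^{-1}\Gamma^\top\Lambda)$ is a polynomial in the entries of the data, divided by a power of $\det K$. It remains to check that this polynomial is not zero. Let $E_{ij}$ denote matrix units of the appropriate sizes. Take $R=I$, $N=I$ and $D=E_{21}$, let $\widehat B$, $H$ and $C$ each be $E_{11}$, and set all other matrices to zero. Then $HD=0$, $K=I$ and $\Theta=0$, and the minor equals $1$.
\end{proof}

\section{Proof of Theorem \ref{th3}}\label{sec4}

For the data \eqref{MV}, with subscripts denoting derivatives in $x_1$ and $x_2$,
\begin{align*}
\cH&=\tfrac12(u^2V_{11}+2uV_{12}+V_{22})+\vartheta uV_1+\tfrac\gamma2(u\theta_1+\theta_2)^2,\\
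\cG&=\tfrac12(u^2\theta_{11}+2u\theta_{12}+\theta_{22})+\vartheta u\theta_1.
\end{align*}
For $f=0$, equation \eqref{HJB} is solved by $\bar u=\vartheta/\gamma$ and $\bar U=(-x_1-\frac12\vartheta\bar u\tau,\ x_1+\vartheta\bar u\tau)$. Put $S=\bar u\partial_1+\partial_2$ and $\cL=\frac12S^2+\vartheta\bar u\partial_1$. The linearization at $\bar U$ is
\[
\cP\begin{pmatrix}p\\q\end{pmatrix}=\begin{pmatrix}
\partial_\tau p-\cL p-\vartheta Sq\\
\partial_\tau q-\cL q+\vartheta Sq+\bar u\,\partial_1(Sp+\vartheta p+\vartheta q)
\end{pmatrix}.
\]
Formally, fast oscillation in $x_1$ forces $\vartheta q\approx-Sp-\vartheta p$. The first row then becomes a backward heat equation, with leading part $\partial_\tau p+\frac12S^2p$.

In the Fourier variable $\zeta$, with $\eta=\bar u\zeta_1+\zeta_2$, we have $\cP=\partial_\tau-\Op(\mathsf M)$, where
\[
\mathsf M(\zeta)=\Big(-\frac{\eta^2}2+\ii\vartheta\bar u\zeta_1\Big)I+\begin{pmatrix}0&\ii\vartheta\eta\\\bar u\zeta_1(\eta-\ii\vartheta)&-\ii\vartheta(\eta+\bar u\zeta_1)\end{pmatrix}.
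\]
We first prove a conditional stability estimate for $\cP$.

\begin{lemma}\label{cond}
Let $\tau_1\le1$. Let $w\in C^{1,2}([0,\tau_1]\times\R^2;\R^2)$ satisfy $w(0)=0$ and $\|w(\tau)\|_{C^{11}}\le N$, with $\partial_\tau w$ bounded. For $\kappa\ge0$ put
\[
\mathfrak m(\kappa)=\|w(\tau_1)\|_\infty+\sup_{0\le\tau\le\tau_1}e^{\kappa(\tau_1-\tau)}\|\cP w(\tau)\|_\infty.
\]
Then $\|w(\tau)\|_{C^2}\le\cC\big(\mathfrak m(\kappa)e^{-\kappa(\tau_1-\tau)}\big)^{9/17}$, where $\cC$ depends only on $N$, $\vartheta$ and $\gamma$.
\end{lemma}

\begin{proof}
Let $c$ be a scalar $C^1$ function with $c(0)=0$, and let $\mu\in\mathbb C$. Then $\sup|c|\le|c(\tau_1)|+\int_0^{\tau_1}|c'-\mu c|d\tau$. To see this, integrate from $0$ if $\re\mu\le0$, and from $\tau_1$ otherwise. Put $\mathsf M(\zeta)$ in triangular form by a unitary matrix and use this inequality twice. For $\mathbb C^2$-valued $c$ with $c(0)=0$ we get, uniformly in $\kappa$,
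\begin{equation}\label{ode}
\sup|c|\le\cC(1+|\zeta|^2)\Big(|c(\tau_1)|+\int_0^{\tau_1}|c'+\kappa c-\mathsf M(\zeta)c|\,d\tau\Big).
\end{equation}

For $R\ge1$, let $w_R$ be obtained from $w$ by a smooth Fourier cutoff at scale $R$, equal to $1$ for $|\zeta|\le R/2$ and to $0$ for $|\zeta|\ge R$. Then $\|w-w_R\|_{C^2}\le\cC NR^{-9}$. The function $v=e^{\kappa(\tau_1-\tau)}w_R$ satisfies
\[
v(0)=0,\qquad\|v(\tau_1)\|_\infty+\sup_\tau\|(\cP+\kappa)v\|_\infty\le\cC\mathfrak m(\kappa).
\]
For $\rho\ge1$, let $\mathfrak n$ be the supremum of the $L^2$ norms of $v(\tau)$ over all discs of radius $\rho$ and all $\tau$. It is finite. Since $v$ is reproduced by convolution with a Schwartz kernel at scale $1/R$, the corresponding norm of $\nabla v$ is at most $\cC R\mathfrak n$, and $\|v(\tau)\|_{C^2}\le\cC R^3\mathfrak n$.

Fix a Schwartz function $\chi_0$ with spectrum in the unit disc and with $\chi_0\ge1$ on the unit disc. For $x_*\in\R^2$ let $\chi_*=\chi_0((\cdot-x_*)/\rho)$. Then $\chi_*v$ has spectrum in $\{|\zeta|\le2R\}$. Also $\|\chi_*\|\le\cC\rho$ and $\|[\cP,\chi_*]v\|\le\cC\rho^{-1}R\mathfrak n$. Apply \eqref{ode} to the Fourier transform of $\chi_*v$, use Plancherel's theorem, and take the supremum over $x_*$. This gives
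\[
\mathfrak n\le\cC R^2\big(\rho\,\mathfrak m(\kappa)+\rho^{-1}R\,\mathfrak n\big).
\]
Taking $\rho$ to be a large multiple of $R^3$ yields $\mathfrak n\le\cC R^5\mathfrak m(\kappa)$. With $\mathfrak d=\mathfrak m(\kappa)e^{-\kappa(\tau_1-\tau)}$, we conclude that
\[
\|w(\tau)\|_{C^2}\le\cC(R^8\mathfrak d+NR^{-9})\qquad\text{for all }R\ge1.
\]
If $0<\mathfrak d\le1$, take $R=\mathfrak d^{-1/17}$. If $\mathfrak d=0$, let $R\to\infty$. If $\mathfrak d>1$, the claim follows from the bound $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
\textbf{Step 1}. We construct exact solutions of the transposed equation.

The eigenvalues of $\mathsf M(\zeta)$ are $\nu=-\frac12\eta^2+\ii\vartheta\bar u\zeta_1+\mu$, where
\[
\mu^2+\ii\vartheta(\eta+\bar u\zeta_1)\mu-\ii\vartheta\bar u\zeta_1\eta(\eta-\ii\vartheta)=0.
\]
Define $\zeta^\lambda$ by $\vartheta\bar u\zeta_1=\frac9{10}\lambda^2$ and $\eta=\lambda$. Consider $\zeta=\zeta^\lambda+\lambda^{-2}\zeta'$ with $|\zeta'|\le1$. The equation for $\mu/\lambda^2$ has coefficients polynomial in $(\zeta_1/\lambda^2,\eta/\lambda,1/\lambda)$, and it tends to \eqref{root} as $\lambda\to\infty$. Take the root close to $\mu_0$ and put $\nu_\lambda=\nu(\zeta^\lambda)$. For large $\lambda$,
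\[
\lambda^2/20\le\re\nu_\lambda\le\lambda^2/2,\qquad|\nu_\lambda|+|\zeta^\lambda|\le\cC\lambda^2.
\]
By the implicit function theorem, $\nu(\zeta)-\nu_\lambda$ and all its $\zeta'$-derivatives are $O(1/\lambda)$. The vector $\mathsf l(\zeta)=\big(1,\ \mu/(\bar u\zeta_1(\eta-\ii\vartheta))\big)$ satisfies $\mathsf M^\top\mathsf l=\nu\mathsf l$. It is bounded with all its $\zeta'$-derivatives.

Fix $\varrho\in C_c^\infty(\{|\zeta'|<1\})$ with integral $1$, and define
\[
\bfv_\lambda(\tau,x)=\int e^{-\nu(\zeta)\tau-\ii\zeta\cdot x}\,\mathsf l(\zeta)\varrho(\zeta')d\zeta'.
\]
This is a Schwartz function of $x$, and $\cP'\bfv_\lambda=0$. For $\tau\le1$,
\begin{equation}\label{packet}
\|\bfv_\lambda(\tau)\|_{L^1}\le\cC\lambda^4e^{-\lambda^2\tau/20},\qquad
\bfv_\lambda^\top\bfe=e^{-\nu_\lambda\tau-\ii\zeta^\lambda\cdot x}(1+o(1)).
\end{equation}
The second relation is uniform in $\tau$ and for $x$ in bounded sets.

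\medskip
\textbf{Step 2}. We define $f$.

Fix $a\in(0,1)$ with $1+3a\le\varsigma$. Choose nonzero, nonnegative functions $\varpi\in C_c^\infty(1,2)$ and $\chi\in C_c^\infty(\R^2)$ of Gevrey order $1+a$. Put
\[
f_\lambda=\varpi(\lambda^{2a}\tau)\chi(x)\cos(\zeta^\lambda\cdot x+\tau\im\nu_\lambda),\qquad c_\lambda=\exp(-\lambda^{2-a}),\qquad f=\sum_{j\ge1}c_{\lambda_j}f_{\lambda_j}.
\]
Here $\lambda_{j+1}=\lambda_j^3$, and $\lambda_1$ is so large that the supports are disjoint and lie in $\{\tau<T\}$.

For $N\ge1$ and $0\le N'\le2N$ we have $c_\lambda\lambda^{N'}\le(2N)^{N'/(2-a)}$. By Leibniz's rule, the derivatives of order $N$ of $c_\lambda f_\lambda$ are therefore bounded by
\[
\cC^{N+1}\max_{0\le i\le N}c_\lambda\lambda^{2(N-i)+2ai}(i!)^{1+a}\le\cC^{N+1}N^{(1+3a)N}.
\]
They also tend to $0$ as $\lambda\to\infty$. Hence $f$ is smooth and has Gevrey order $\varsigma$.

By \eqref{packet} and the Riemann--Lebesgue lemma,
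\[
\int f_\lambda\bfv_\lambda^\top\bfe\,dx=\varpi(\lambda^{2a}\tau)e^{-\tau\re\nu_\lambda}\Big(\frac12\int\chi\,dx+o(1)\Big).
\]
So, for large $\lambda$,
\begin{equation}\label{lower}
\Big|\iint f_\lambda\bfv_\lambda^\top\bfe\,dxd\tau\Big|\ge\cC^{-1}\lambda^{-2a}\exp(-\lambda^{2-2a}).
\end{equation}

\medskip
\textbf{Step 3}. We assume that an equilibrium exists and derive its equation.

Let $\Psi$ be an equilibrium for $\e f$ on $[t_0,T]$, with the regularity stated in the theorem. Let $X$ be the closed-loop state starting from $(t,x)$. Define
\begin{align*}
\theta(t,x)&=x_1+\mE\int_t^T\vartheta\Psi(s,X)ds,\\
V(t,x)&=-x_1+\mE\int_t^T\Big(\frac\gamma2(\Psi\theta_1+\theta_2)^2-\vartheta\Psi+\e f\Big)(s,X)ds.
\end{align*}
If the coefficients and the integrand have bounded continuous $x$-derivatives up to some order $i\ge2$, then so does such an expectation, and it solves Kolmogorov's equation classically. No ellipticity is needed for this \cite[Sections 2.8--2.9]{Krylov}. We use it with $i=12$ for $\theta$ and with $i=11$ for $V$.

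Thus $U=(V,\theta)$ satisfies the first two lines of \eqref{HJB}. It satisfies the third by Proposition \ref{ver}. The function $w=U-\bar U$ is bounded in $C^{11}$, and $\|w(\tau)\|_\infty\le\cC\tau$. By interpolation, $\|w(\tau)\|_{C^2}\to0$ as $\tau\to0$. For small $\tau$ we then have $\cH_{uu}=V_{11}+\gamma\theta_1^2\ge\gamma/2$. So $\Psi$ is a fixed smooth function of $(\nabla w,\nabla^2w)$, and
\[
\cP w=\e f\bfe+\cQ,\qquad\|\cQ(\tau)\|_\infty\le\cC\|w(\tau)\|_{C^2}^2.
\]

\medskip
\textbf{Step 4}. We show that $\cQ$ is negligible.

Let $j$ be large. Put $\lambda=\lambda_j$ and $\tau_1=\lambda_{j-1}^{-2a}=\lambda^{-2a/3}$. The constants below do not depend on $j$. On $[0,\tau_1]$,
\[
|\e f|\le\cC_1c_\lambda,\qquad|f-c_\lambda f_\lambda|\le\cC c_\lambda^2.
\]
Lemma \ref{cond} gives, for every $\kappa\ge0$,
\begin{equation}\label{Qbound}
\|\cQ(\tau)\|_\infty\le\cC_2\big(\mathfrak m(\kappa)e^{-\kappa(\tau_1-\tau)}\big)^{18/17}.
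\end{equation}
It follows that
\[
\mathfrak m(\kappa)\le\|w(\tau_1)\|_\infty+\cC_1c_\lambda e^{\kappa\tau_1}+\cC_2\mathfrak m(\kappa)^{18/17}.
\]
Fix $\delta_1>0$ with $\cC_2\delta_1^{1/17}\le1/4$, and define $\kappa_*$ by $\cC_1c_\lambda e^{\kappa_*\tau_1}=\delta_1/4$. For large $j$ we have $\kappa_*>0$ and $\|w(\tau_1)\|_\infty\le\mathfrak m(0)\le\delta_1/4$. The last display then excludes $\mathfrak m(\kappa)=\delta_1$ for $0\le\kappa\le\kappa_*$. Since $\mathfrak m$ is continuous, $\mathfrak m(\kappa_*)<\delta_1$.

Moreover $\kappa_*\le\cC\lambda^{2-a/3}=o(\lambda^2)$. Hence \eqref{Qbound} yields
\begin{equation}\label{Qsmall}
\|\cQ(\tau)\|_\infty\le\cC\big(c_\lambda e^{\kappa_*\tau}\big)^{18/17}\le\cC c_\lambda^{18/17}e^{\lambda^2\tau/20},\qquad0\le\tau\le\tau_1.
\end{equation}

\medskip
\textbf{Step 5}. We reach a contradiction.

Since $\cP'\bfv_\lambda=0$ and $w(0)=0$,
\[
\int_0^{\tau_1}\!\!\int\bfv_\lambda^\top(\e f\bfe+\cQ)\,dxd\tau=\int\bfv_\lambda(\tau_1)^\top w(\tau_1)\,dx.
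\]
For large $j$, the function $f_\lambda$ is supported in $\{\tau<\tau_1\}$. Also $e^{-\lambda^2\tau_1/20}\le c_\lambda^2$, because $\lambda^2\tau_1=\lambda^{2-2a/3}$. Combining \eqref{packet}, \eqref{lower} and \eqref{Qsmall}, we find
\[
|\e|\,c_\lambda\lambda^{-2a}\exp(-\lambda^{2-2a})\le\cC\lambda^4c_\lambda^{18/17}.
\]
That is,
\[
|\e|\le\cC\lambda^{4+2a}\exp\Big(\lambda^{2-2a}-\frac1{17}\lambda^{2-a}\Big).
\]
The right-hand side tends to $0$ as $j\to\infty$. This contradicts $\e\ne0$.
\end{proof}

\end{document}
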